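\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\let\P\relax\newcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vs}{\varsigma}
\newcommand{\LV}{\mathrm{LV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Universality of the log-variance gradient for high-dimensional controlled diffusions:\\ a comparison of all on-policy losses built from log-weights}
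\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi-Bellman equations in high dimension $d$ are often solved by simulating a controlled diffusion and descending a loss computed from the log-importance weights of the trajectories. N\"usken and Richter compared several losses and singled out the \emph{log-variance} loss. We compare all losses of this kind. We assume additive noise, on-policy sampling and dimension-free derivative bounds, and verify these bounds for smooth locally interacting systems of any fixed coupling strength. We prove that the normalised mean update of every loss, at every batch size, is a multiple of the log-variance gradient plus a remainder bounded independently of $d$. Suppose further that the log-variance loss, its squared gradient, the trace of the Fisher information and the number of parameters are of order $d$. For batches of size $o(d)$, the log-variance loss then has asymptotically the best signal-to-noise ratio among shift-invariant losses. Departing from its direction by a fixed angle costs at least a factor of order $d$ in this ratio, and an exponential factor if the loss is also convex. In the same regime the self-normalised cross-entropy method follows the log-variance gradient for every subexponential batch size, and it can be driven away from the minimiser of its own convex objective. Examples show that the remainder bounds are sharp.
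\end{abstract}

\section{Introduction}

Hamilton-Jacobi-Bellman (HJB) equations describe how to steer a diffusion at least cost. When the cost is quadratic in the control, they also describe the optimal importance sampler for a reweighted measure $\Q$ on path space. This makes them relevant to rare event simulation, free energy computation and generative modelling, where the dimension is far too large for grids.

N\"usken and Richter \cite{NR} organised many Monte Carlo methods for these equations under the name \emph{iterative diffusion optimisation} (IDO). One simulates $N$ trajectories of
\begin{equation}\label{eq:sde}
\dd X_s=(b+u)(X_s,s)\,\dd s+\dd W_s,\qquad X_0=x_{\mathrm{init}}\in\R^d,
\end{equation}
estimates a divergence between their law $\P^u$ and $\Q$, moves the control $u$ down the gradient of this estimate, and repeats. They introduced the log-variance loss, which is the variance of $\log(\dd\Q/\dd\P^u)$. Among the losses they examined, it was the only one that is stable both at the optimal control and on products of many independent systems. They closed by asking about other divergences, and about a stability analysis for interacting systems and for controls far from the optimum.

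There is good reason to want another divergence. When trajectories are drawn with the current control, the log-variance loss has the same mean gradient as the relative entropy $\KL(\P^u|\Q)$, up to a factor two \cite[Proposition 4.3]{NR}. It therefore inherits the local minima and the mode-seeking behaviour of that functional. The cross-entropy $\KL(\Q|\P^u)$ is convex in $u$ and penalises missed modes, but its unbiased estimator degrades exponentially with the dimension. One may hope to keep some of its advantages by normalising, tempering, clipping or ranking the weights, or by designing a new loss.

In this article we determine how far this hope is justified. The central observation is a linearity property. An IDO step multiplies the score of each trajectory by a function of the log-weights in the batch, so its mean depends on the score only through the conditional expectation of the score given the log-weight. We prove that this conditional expectation is affine, up to an error inversely proportional to the square root of the log-variance loss. In high dimensions the loss is large. The choice of loss then changes the length and the noise of a step, but can change its direction only at a high price.

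\subsection{Our contributions and overview}

We work with additive noise, in continuous time, and with trajectories drawn under the current control. Assumptions \ref{ass:reg} and \ref{ass:par} below ask for derivative bounds that do not depend on $d$. They involve no product structure, no convexity and no closeness to the optimal control. Write $\nabla J$ for half the mean log-variance gradient. The orders of magnitude in the following list refer to the case in which $|\nabla J|^2$ is of order $d$.

\begin{enumerate}
\item We prove the linearity property with a dimension-free subexponential error bound (Theorem \ref{thm:lin}). Hence, for every measurable way of weighting the trajectories and every $N$, the normalised mean update is a multiple of $\nabla J$ plus a vector of length $O(1)$ (Theorem \ref{thm:mean}).
\item The self-normalised cross-entropy update is within an angle $O(\sqrt{(\log N)/d})$ of $-\nabla J$ (Corollary \ref{cor:sn}). With a subexponential batch it therefore descends the relative entropy, and Section \ref{sec:collapse} gives an example in which it moves away from the cross-entropy minimiser.
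\item With order $d$ parameters (Assumption \ref{ass:ext}) and $N=o(d)$, the log-variance loss has asymptotically the largest signal-to-noise ratio among shift-invariant losses, of order $N/d$. Any update at a fixed angle to it has ratio $O(N/d^2)$ (Theorem \ref{thm:snr}).
\item For convex shift-invariant losses, an update at a fixed angle has signal-to-noise ratio $O(Ne^{-cd})$ (Theorem \ref{thm:exp}).
\item Up to a constant, the log-variance loss is the only nonnegative, additive, normalisation-free loss with an unbiased log-weight estimator that is robust under tensorisation (Proposition \ref{prop:unique}).
\end{enumerate}

Section \ref{sec:setting} introduces the setting and reviews earlier work. Section \ref{sec:lin} states the linearity property. Section \ref{sec:mean} draws the consequences for mean updates, and Section \ref{sec:finite} those for their fluctuations. Section \ref{sec:ex} contains explicit examples and Section \ref{sec:out} concludes. The longer proofs are in the appendix.

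\section{Controlled diffusions, log-weights and update rules}\label{sec:setting}

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, $\|\cdot\|$ for the Euclidean operator norm of a linear or multilinear map, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Derivatives $\nabla$ of functions of $(x,s)$ are taken in $x$.

\subsection{Optimal control and the log-weight}

Fix a horizon $T$, a running cost $f$ and a terminal cost $g$. The target measure is given by $\dd\Q/\dd\P^0=\mathcal Z^{-1}\exp(-\int_0^Tf(X_s,s)\,\dd s-g(X_T))$. The \emph{log-weight} of a trajectory of \eqref{eq:sde} is
\begin{equation}
\ell=-\int_0^T\Big(f+\tfrac12|u|^2\Big)(X_s,s)\,\dd s-g(X_T)-\int_0^Tu(X_s,s)\cdot\dd W_s=\log\frac{\dd\Q}{\dd\P^u}+\log\mathcal Z .
\end{equation}
The control cost is $J(u)=-\E\ell=\KL(\P^u|\Q)-\log\mathcal Z$. We put
\[
\vs^2=\Var(\ell),\qquad F=(\ell-\E\ell)/\vs .
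\]
Thus $\vs^2$ is the on-policy log-variance loss. We assume $\vs>0$ throughout, which means that $u$ is not optimal.

Let $V^u(x,t)$ be the expected cost of using $u$ from the point $(x,t)$ onwards. It\^o's formula gives
\begin{equation}\label{eq:rep}
\ell-\E\ell=\int_0^T\zeta(X_s,s)\cdot\dd W_s,\qquad \zeta=-(u+\nabla V^u).
\end{equation}

\begin{assumption}[Dynamics]\label{ass:reg}
The function $V^u$ is a classical solution of its backward Kolmogorov equation. The fields $B=b+u$ and $\zeta$ and their first two spatial derivatives are continuous, and
$\|\nabla B\|,\|\nabla^2B\|,\|\nabla\zeta\|,\|\nabla^2\zeta\|\le L$ on $\R^d\times[0,T]$.
\end{assumption}

We call a vector field $\phi$ a \emph{direction} if $\phi$ and $\nabla\phi$ are continuous and $\nabla\phi$ is bounded. Its \emph{score} is $S_\phi=\int_0^T\phi(X_s,s)\cdot\dd W_s$. For a parametrised control $u_\theta$, $\theta\in\R^n$, let $\Phi=\partial_\theta u_\theta\in\R^{d\times n}$ and $S=\int_0^T\Phi^\top\dd W_s\in\R^n$.

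\begin{assumption}[Parametrisation]\label{ass:par}
For every $z\in\R^n$, the field $\phi=\Phi z$ is a direction, and $|\phi|+\|\nabla\phi\|+|\nabla\phi^\top\zeta|\le L|z|$ on $\R^d\times[0,T]$.
\end{assumption}

We write $\nabla J$ for the gradient of $\theta\mapsto J(u_\theta)$. By \cite[Proposition 4.3]{NR} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:grad}
\nabla J=-\Cov(\ell,S),\qquad |\nabla J|\le L\sqrt T\,\vs .
\end{equation}
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$ and $T$. In particular they do not depend on $d$, $n$, $N$ or the loss.

\subsection{Locally interacting systems}

The assumptions can be checked on the coefficients. We call a function or vector field $a$ \emph{$(q_0,L_0)$-local} if $a=\sum_\alpha a_\alpha$, where the sum runs over sets $\alpha\subset\{1,\dots,d\}$ of size at most $q_0$ and the following conditions hold. Each $a_\alpha$ depends only on $(x_\alpha,s)$ and, in the vector case, has no components outside $\alpha$. It is continuous together with three spatial derivatives, and
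\[
\max_i\sum_{\alpha\ni i}\lambda_\alpha\le L_0,\qquad\text{where }\lambda_\alpha=\max_{1\le j\le3}\sup\|\nabla^ja_\alpha\|.
\]
This includes interactions on graphs of bounded degree and mean-field pair interactions.

\begin{proposition}[Local systems]\label{prop:local}
Let $b,f,g$ be $(q_0,L_0)$-local. Let the $i$-th component of $u_\theta$ be $U_i(x_{\alpha(i)},s;\theta^i)$, where $\theta^i$ ranges over an open convex set of dimension at most $q_0$. Suppose that $i\in\alpha(i)$, that $|\alpha(i)|\le q_0$, and that each index lies in at most $q_0$ of the sets $\alpha(i)$. Suppose that each $U_i$ and its $(x,\theta^i)$-derivatives up to order three are continuous and bounded by $L_0$.

Then Assumptions \ref{ass:reg} and \ref{ass:par} hold for all $\theta$, with $L$ depending only on $q_0,L_0,T$. Moreover $\nabla J$ is $L$-Lipschitz, $\vs^2\le Ld$, and $x\mapsto\Phi(x,s)$ is $L$-Lipschitz in the Hilbert-Schmidt norm.
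\end{proposition}
\begin{proof}See Appendix \ref{app:local}.\end{proof}

\begin{remark}
The constant $L_0$ need not be small, so $\Q$ may be strongly correlated and multimodal. The $U_i$ may be Galerkin expansions, or small smooth networks with bounded weights and bounded smooth input features. Shared weights are covered by the isometric substitution $\theta^i=\theta/\sqrt d$.
\end{remark}

\subsection{Update rules}

Let $(\ell_i,S_i)$, $i=1,\dots,N$, be independent copies of $(\ell,S)$, with $N\ge2$. If a trajectory is held fixed, the $\theta$-gradient of its log-weight is $-S_i$. Hence a batch loss $H(\ell_1,\dots,\ell_N)$ has descent direction $\sum_i\partial_iH\,S_i$. We allow arbitrary coefficients in this sum.

\begin{definition}[Rules]
A \emph{rule} is a Borel map $w:\R^N\to\R^N$ for which $\|w\|^2:=\sum_i\E\,w_i(\ell_1,\dots,\ell_N)^2$ is positive and finite. Its \emph{update}, \emph{mean update} and \emph{correlation} are
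\[
G_w=\sum_{i=1}^Nw_iS_i,\qquad \bar G_w=\E G_w,\qquad \rho=\frac{\E\sum_iw_iF_i}{\sqrt N\,\|w\|}\in[-1,1].
\]
The rule is \emph{centred} if $\sum_iw_i=0$, and \emph{monotone} if each $w_i$ is nondecreasing in $\ell_i$.
\end{definition}

A rule may be tailored to the problem, to $\theta$ and to earlier iterations. If $H$ is \emph{shift-invariant}, that is, unchanged when one constant is added to all log-weights, then its rule is centred. Shift invariance says that the loss does not see the normalisation of $\Q$. If $H$ is convex in each argument, then its rule is monotone.

\begin{example}
The log-variance, moment, cross-entropy and variance estimators of \cite{NR} give, in this order,
\[
w_i^{\LV}=\frac{2(\ell_i-\bar\ell)}{N-1},\qquad \frac{2(\ell_i+y_0)}N,\qquad \frac{e^{\ell_i}}N,\qquad \frac{2e^{\ell_i}\big(e^{\ell_i}-\overline{e^{\ell}}\big)}{N-1},
\]
where bars denote batch means. The log-variance rule has mean update $-2\nabla J$ and $\rho^2=1-1/N$. The self-normalised cross-entropy method \cite{KR} is the case $\alpha=1$ of the monotone rule
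\begin{equation}\label{eq:sn}
w_i=\frac{e^{\alpha\ell_i}}{\sum_je^{\alpha\ell_j}},\qquad\alpha>0 .
\end{equation}
Clipped weights, rank-based weights and the selection of elite samples also define rules.
\end{example}

Estimators that differentiate through the dynamics, or that use the costs of separate coordinates or time steps, are not rules. Our bounds do not apply to them.

\subsection{Algorithms and previous work}

The log-variance loss has been developed for variational inference \cite{VarGrad} and for diffusion samplers \cite{RB}, and it has been criticised for violating the data processing inequality \cite{San}. Other regression losses for log-weights are proposed in \cite{Hu}. The taxonomy in \cite{DE} groups existing control losses by exact equality of their mean gradients. Axiomatic descriptions of tensorising divergences \cite{MPST,CCY} and of normalisation-free gradient flows \cite{Cru} concern exact divergences and do not address their estimation.

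The closest results concern particular estimators in high dimensions. For product measures, exponential relative errors are proved in \cite[Proposition 5.7]{NR} for the cross-entropy and variance losses, and in \cite{GD1} for unbiased $\alpha$-divergence gradients. They reflect the general degeneracy of importance weights \cite{BBL,CD}. Geffner and Domke \cite{GD2} observed empirically that biased $\alpha$-divergence methods return approximate minimisers of the relative entropy in high dimensions. For importance-weighted variational bounds and their gradients, a collapse of this kind is established in \cite{DBSD,DR} for exactly or approximately log-normal weights. Our results cover all rules at once, hold for interacting diffusions, and are non-asymptotic in $d$ and $N$.

The underlying mechanism has precedents in other fields. With Gaussian covariates, a regression with the wrong link function still finds the right direction \cite{Bri,LD}, and conditional means of typical projections of high-dimensional data are nearly linear \cite{HL}. A factor analogous to $\rho^2$ governs rank-based evolution strategies on quadratic functions \cite{Arn,AAH}. Our proof of Theorem \ref{thm:lin} uses the Malliavin-Stein method \cite{NP}. The control of the Stein kernel by second derivatives follows the idea of \cite{Cha}, and related integrations by parts bound the Fisher information in \cite{NN}.

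\section{The score given the log-weight}\label{sec:lin}

For a direction $\phi$, define the random seminorm
\[
K_\phi=\Big(\int_0^T\big(|\phi|^2+\|\nabla\phi\|^2+|\nabla\phi^\top\zeta|^2\big)(X_s,s)\,\dd s\Big)^{1/2}.
\]

\begin{theorem}[Linearity of the conditional score]\label{thm:lin}
Under Assumption \ref{ass:reg}, for every direction $\phi$ and every $p\ge2$,
\begin{equation}\label{eq:lin}
\Big\|\E[S_\phi\,|\,\ell]-\frac{\Cov(\ell,S_\phi)}{\vs^2}(\ell-\E\ell)\Big\|_p\le\frac{Cp}{\vs}\,\|K_\phi\|_{2p}.
\end{equation}
Moreover, the total variation distance between the law of $F$ and $\mathcal N(0,1)$ is at most $C/\vs$.
\end{theorem}
\begin{proof}
The full proof is in Appendix \ref{app:lin}; here is the idea. After subtracting a multiple of $\zeta$, we may assume that $S_\phi$ is uncorrelated with $\ell$. Shifting the Brownian path along $\phi$ then changes $\ell$ at a rate of order one, whereas shifting it along $\zeta/\vs$ changes $\ell$ at a rate close to $\vs$. So a correction of size $1/\vs$ makes the first shift tangent to the level sets of $\ell$. The divergence of a tangent field has conditional mean zero given $\ell$, and the divergence of $\phi$ is $S_\phi$.
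\end{proof}

Under Assumption \ref{ass:par} we have $K_{\Phi z}\le L\sqrt T|z|$. Together with \eqref{eq:grad} this gives the form that we use below:
\begin{equation}\label{eq:m}
m(\ell):=\E[S\,|\,\ell]=-\frac{\nabla J}{\vs}\,F+R,\qquad \E R=0,\qquad \|R\cdot z\|_p\le\frac{Cp}{\vs}\,|z|\quad(p\ge2,\ z\in\R^n).
\end{equation}

\section{Equivalence of mean updates in high dimensions}\label{sec:mean}

\begin{theorem}[Universality of the log-variance gradient]\label{thm:mean}
Let Assumptions \ref{ass:reg} and \ref{ass:par} hold. For any $N$ and any rule $w$, define $r\in\R^n$ by
\begin{equation}\label{eq:mean}
\bar G_w=-\frac{\sqrt N\,\|w\|}{\vs}\,\big(\rho\,\nabla J+r\big).
\end{equation}
\begin{enumerate}
\item We have $|r|\le C$.
\item If $w$ is monotone, $\rho>0$ and $\log(e/\rho)\le\vs^2$, then $|r|\le C\rho\sqrt{\log(e/\rho)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi(x)=\sum_i\E\,w_i(\ell_1,\dots,\ell_{i-1},x,\ell_{i+1},\dots,\ell_N)$. Then $\|\psi(\ell)\|_2\le\sqrt N\|w\|$ and $\E[\psi(\ell)F]=\rho\sqrt N\|w\|$. By independence and \eqref{eq:m},
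\begin{equation}\label{eq:psi}
\bar G_w=\E[\psi(\ell)m(\ell)]=-\frac{\rho\sqrt N\|w\|}{\vs}\nabla J+\E[\psi(\ell)R].
\end{equation}
For a unit vector $z$, we have $|\E[\psi(\ell)R\cdot z]|\le C\sqrt N\|w\|/\vs$. This proves the first statement. The second is proved in Appendix \ref{app:mean}.
\end{proof}

For $d$ independent copies of one system at a non-stationary parameter, $|\nabla J|$ is proportional to $\sqrt d$. At this scale the remainder can compete with $\rho\nabla J$ only if $|\rho|=O(d^{-1/2})$. For a monotone rule, $\rho$ would have to be exponentially small. The next result converts this into a statement about the batch size.

\begin{corollary}[Self-normalised cross-entropy]\label{cor:sn}
Let Assumptions \ref{ass:reg} and \ref{ass:par} hold, and let $w$ be the rule \eqref{eq:sn} with $\alpha\vs\ge1$. If $2\le N\le e^{c\vs^2}$, then
\[
\bar G_w=-a\,(\nabla J+\epsilon)\qquad\text{with } a>0\text{ and }|\epsilon|\le C\sqrt{\log N}.
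\]
\end{corollary}
\begin{proof}
For small $c$ the hypothesis forces $\vs\ge1$, so $\|F\|_4\le C$ by \eqref{eq:Z} below. Since $\sum_iw_i=1$ and $\E F=0$,
\[
N\,\E\sum_iw_iF_i=\E\sum_{i<j}(w_i-w_j)(F_i-F_j).
\]
Every summand on the right is nonnegative. Keep the pair formed by the largest and the smallest log-weight. The largest weight is at least $1/N$, so this summand is at least $N^{-1}D(1-e^{-D})$, where $D=|F_1-F_2|$. Since $\E D^2=2$ and $\E D^4\le C$, the Paley-Zygmund inequality gives $\E[D(1-e^{-D})]\ge c$. As $\|w\|\le1$, we obtain $\rho\ge cN^{-5/2}$ and $\log(e/\rho)\le C\log N$. Now apply the second part of Theorem \ref{thm:mean}.
\end{proof}

These estimates carry over to the mean training dynamics $\dot\theta=\bar G_w(\theta)$, the usual model of IDO with a small learning rate.

\begin{corollary}[Training dynamics]\label{cor:dyn}
Let Assumptions \ref{ass:reg} and \ref{ass:par} hold on an open convex set $\Theta$ on which $\nabla J$ is $L$-Lipschitz. Let $w$ have correlation at least $\rho_0>0$ on $\Theta$, and put $\Delta=C/\rho_0$. If $w$ is monotone and $\log(e/\rho_0)\le\vs^2$ on $\Theta$, one may take $\Delta=C\sqrt{\log(e/\rho_0)}$ instead. Let $\theta_t\in\Theta$ solve $\dot\theta=\bar G_w(\theta)$.
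\begin{enumerate}
\item The cost $J(\theta_t)$ decreases strictly while $|\nabla J(\theta_t)|>\Delta$. Every rest point in $\Theta$ has $|\nabla J|\le\Delta$.
\item Put $a=\rho\sqrt N\|w\|/\vs$ and $\tau(t)=\int_0^ta(\theta_s)\,\dd s$. Let $\bar\theta$ be the gradient flow of $J$ started at $\theta_0$. As long as $\tau(t)$ is finite and $\bar\theta$ stays in $\Theta$,
\[
|\theta_t-\bar\theta_{\tau(t)}|\le\Delta\,\big(e^{L\tau(t)}-1\big)/L .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:mean} gives $\dot\theta=-a(\nabla J+\epsilon)$ with $|\epsilon|\le\Delta$. Hence $\dot J\le-a|\nabla J|(|\nabla J|-\Delta)$. The distance $\delta(t)=|\theta_t-\bar\theta_{\tau(t)}|$ satisfies $\dot\delta\le a(L\delta+\Delta)$ almost everywhere, and Gr\"onwall's inequality applies.
\end{proof}

Thus, while the parameter travels a distance of order $\sqrt d$, the two paths stay within $O(\Delta)$ of each other. For the rule \eqref{eq:sn} we have $\Delta=O(\sqrt{\log N})$.

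\section{Finite sample properties and the optimality of the log-variance loss}\label{sec:finite}

We now ask how much of an update is signal. For rules with $0<\E|G_w|^2<\infty$, which are the only ones considered in this section, define
\[
\SNR(w)=\frac{|\bar G_w|^2}{\E|G_w|^2}\in[0,1].
\]
The squared relative error of $G_w$ is $\SNR(w)^{-1}-1$. When $\bar G_w$ and $\nabla J$ are nonzero, let $\vartheta\in[0,\pi/2]$ be the angle between the lines they span.

\subsection{The best signal-to-noise ratio}

Let $I=\E|S|^2$ be the trace of the Fisher information.

\begin{assumption}[Extensive regime]\label{ass:ext}
The numbers $\vs^2$, $I$ and $n$ lie in $[d/L,Ld]$, and $x\mapsto\Phi(x,s)$ is $L$-Lipschitz in the Hilbert-Schmidt norm.
\end{assumption}

For the systems of Proposition \ref{prop:local}, only the lower bounds are additional hypotheses. They say that the loss and the sensitivity per coordinate do not vanish.

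\begin{theorem}[Optimality]\label{thm:snr}
Let Assumptions \ref{ass:reg}--\ref{ass:ext} hold. Put $N'=N-1$ for centred rules and $N'=N$ otherwise.
\begin{enumerate}
\item For every rule and every unit vector $z$,
\[
\frac{|\bar G_w\cdot z|}{(\E|G_w|^2)^{1/2}}\le\frac{(1+d^{-1/4})\sqrt{N'}\,|\nabla J\cdot z|+C\sqrt N}{\vs\sqrt I}.
\]
In particular, $\SNR(w)\sin^2\vartheta\le CN/d^2$.
\item Consider a sequence of problems with fixed $L$ and $T$, along which $d\to\infty$, $|\nabla J|\to\infty$ and $N=o(d)$. Then
\[
\SNR(w^{\LV})=(1+o(1))\frac{(N-1)|\nabla J|^2}{\vs^2I}=(1+o(1))\sup_{w\ \mathrm{centred}}\SNR(w).
\]
\item Along such a sequence, rules for which $\kappa=\sum_i\|w_i\|_4^2/\|w\|^2$ stays bounded satisfy
\[
\frac{\SNR(w)}{\SNR(w^{\LV})}=\frac{N}{N-1}\,\rho^2+o(1).
\]
If they are also centred, this ratio tends to one if and only if the $L^2$ distance between $w/\|w\|$ and $\{\pm w^{\LV}/\|w^{\LV}\|\}$ tends to zero.
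\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:finite}.\end{proof}

\begin{remark}[Effective batch size]
In the situation of the third statement, a rule behaves like the log-variance loss with a batch of size $1+N\rho^2$. Consider \eqref{eq:sn} with fixed $N$ and $\alpha$. By Theorem \ref{thm:lin}, the $F_i$ converge in law to independent standard Gaussians, and all the weight moves to the largest one. So $N\rho^2$ tends to the squared expected maximum of $N$ Gaussians, which is at most $2\log N$. In this limit, a batch of $500$ trajectories is worth fewer than $14$ trajectories processed with the log-variance loss.
\end{remark}

\subsection{Convex losses}

For convex losses the price of a different direction is exponential. The next theorem does not need Assumption \ref{ass:ext}.

\begin{theorem}[Exponential cost of a different direction]\label{thm:exp}
Let Assumptions \ref{ass:reg} and \ref{ass:par} hold. Every centred monotone rule with $\sin\vartheta>0$ satisfies
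\[
\SNR(w)\le\frac{CN}{\sin^2\vartheta}\,\exp\big(-c\,|\nabla J|^2\sin^2\vartheta\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:finite}.\end{proof}

Suppose that $|\nabla J|^2$ is of order $d$ and that some divergence has a gradient at a fixed angle to $\nabla J$. Then no convex shift-invariant batch loss can estimate this gradient without bias and with bounded relative error, unless $N$ is exponential in $d$. The exponential degradation found in \cite{NR,GD1} for specific estimators on product spaces thus extends to this entire class of losses, and to interacting systems.

\subsection{Robustness under tensorisation}

Our last result concerns the values of a loss. By a \emph{system} we mean a control problem together with a control, such that Assumption \ref{ass:reg} holds for some $L$ and $\vs>0$. The horizon $T$ is fixed. Products of systems are formed with independent noises and added costs.

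\begin{proposition}[Uniqueness]\label{prop:unique}
Let $\mathcal L$ assign a number in $[0,\infty)$ to each system. Suppose that $\mathcal L$ is additive over products and unchanged when a constant is added to $g$. Suppose also that there are $N$ and Borel functions $H_M:\R^N\to\R$ with the following property: on the $M$-fold product of any system, $H_M(\ell_1,\dots,\ell_N)$ is unbiased for $\mathcal L$, and its standard deviation is at most a system-dependent constant, independent of $M$, times its mean. Then $\mathcal L$ is a constant multiple of $\vs^2$.
\end{proposition}
\begin{proof}
Take two systems with the same $\vs^2$, and shift $g$ in one of them so that the values of $\E\ell$ agree. Assumption \ref{ass:reg} holds for their $M$-fold products with one constant $L$. By Theorem \ref{thm:lin}, the total variation distance between the two laws of the log-weight is $O(M^{-1/2})$.

Suppose the two values of $\mathcal L$ differed. By Chebyshev's inequality, the average of $H_M/M$ over a large fixed number of batches would then tell the systems apart with probability $0.9$, for every $M$. This is impossible for large $M$. Hence $\mathcal L=h(\vs^2)$ for some function $h\ge0$. Linear terminal costs realise every positive value of $\vs^2$, so $h$ is additive on $(0,\infty)$. A nonnegative additive function is linear.
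\end{proof}

The proposition is a statistical relative of Mattner's characterisation of cumulants \cite{Mat}. The loss of information under aggregation that drives its proof also appears in \cite{Duv}.

\section{Explicit examples}\label{sec:ex}

In both examples $T=1$ and $b=f=0$, and the controls are constant, so that Proposition \ref{prop:local} applies. We write $\eta$ for a standard Gaussian variable.

\subsection{A cross-entropy method that leaves its own optimum}\label{sec:collapse}

Let $g(x)=3\sum_i\cos x_i$. Under $\Q$, each terminal coordinate has a symmetric bimodal density proportional to $e^{-x^2/2-3\cos x}$. Take $u=\beta(1,\dots,1)$ with the scalar parameter $\theta=\beta\sqrt d$. Then
\[
\KL(\Q|\P^u)=\mathrm{const}+\frac d2\beta^2,\qquad J=d\,j(\beta),\qquad j(\beta)=\frac{\beta^2}2+3e^{-1/2}\cos\beta .
\]
The cross-entropy is strictly convex and is minimised at $\beta=0$, which treats the two modes equally. On the other hand, $j'<0$ on $(0,1]$ and $j'(2)>0$.

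Fix $\beta_0\in(0,1]$. On $[\beta_0,2]$ we have $\vs^2\ge cd$ and $\nabla J=\sqrt d\,j'(\beta)$. By Corollary \ref{cor:sn} there is $c(\beta_0)>0$ such that, for $2\le N\le e^{c(\beta_0)d}$, the mean self-normalised cross-entropy update is positive on $[\beta_0,1]$ and negative at $\beta=2$. Started at $\beta_0$, the mean dynamics moves away from the cross-entropy minimiser, enters $[1,2]$ and stays there.

The exponential scale is the right one. Let $\omega=\dd\Q/\dd\P^u$, so that $\E\omega^2\le e^{Cd}$. With $\bar\omega$ the batch mean, $G_w-N^{-1}\sum_i\omega_iS_i=G_w(1-\bar\omega)$. Also $|G_w|\le\max_i|S_i|$, and the $S_i$ are standard Gaussians. Hence $\bar G_w$ differs from the exact cross-entropy descent direction $-\beta\sqrt d$ by at most $C(e^{Cd}\log N/N)^{1/2}$. For $N\ge e^{C'd}$ with $C'$ large, it points towards $0$ on all of $[\beta_0,2]$.

\subsection{Sharpness of the remainder bounds}

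Take $u=\theta\in\R^d$ at $\theta=0$, so that $S=W_1$. Let $g(x)=-\sum_iy(x_i)$ with
\[
y(x)=\cos x-e^{-1/2}+\sin x-\tfrac12e^{3/2}\sin2x .
\]
Since $\E[\eta\sin k\eta]=ke^{-k^2/2}$, we find $\E y(\eta)=\E[\eta\,y(\eta)]=0$, so that $\nabla J=0$. We also find
\[
\gamma:=\E[\eta\,y(\eta)^2]=2e^{-2}-\tfrac32e^{-3}-\tfrac12e\ne0 .
\]

For the rule $w_i=F_i^2$, each component of $\bar G_w$ equals $N\gamma/\vs^2$. Since $\|w\|^2\le CN$ and $\vs^2\asymp d$, we get $|r|\ge c$ in \eqref{eq:mean}. Moreover $\E|G_w|^2\le CNd+|\bar G_w|^2$, so $\SNR(w)\ge cN/d^2$ for $N\le d^2$. The remainder terms in the first parts of Theorems \ref{thm:mean} and \ref{thm:snr} are therefore of the right order.

Next take the monotone rule $w_i=e^{\alpha\ell_i}$, and put $\Lambda(\alpha)=\log\E e^{\alpha y(\eta)}$. Direct computation gives
\[
\rho=\frac{d\Lambda'(\alpha)}{\vs}\,e^{-d(\Lambda(2\alpha)/2-\Lambda(\alpha))},\qquad
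\frac{|r|}{\rho}=\frac{\vs^2}{\sqrt d}\,\frac{|\E[\eta\,e^{\alpha y(\eta)}]|}{e^{\Lambda(\alpha)}\Lambda'(\alpha)} .
\]
For small $\alpha$ we have $\Lambda'(\alpha)\asymp\alpha$ and $\E[\eta\,e^{\alpha y(\eta)}]=\gamma\alpha^2/2+O(\alpha^3)$. Hence $|r|/\rho\asymp\alpha\sqrt d\asymp\sqrt{\log(e/\rho)}$ throughout the range $Cd^{-1/2}\le\alpha\le c$. So the second part of Theorem \ref{thm:mean} is sharp as well.

\section{Conclusion and outlook}\label{sec:out}

We have compared all on-policy losses that see a trajectory through its log-weight. Under dimension-free derivative bounds, their normalised mean updates are multiples of the log-variance gradient up to a bounded remainder. In the extensive regime and for batches of size $o(d)$, no shift-invariant loss estimates this direction asymptotically better than the log-variance loss. A different direction costs at least a factor of order $d$ in the signal-to-noise ratio, and an exponential factor for convex shift-invariant losses.

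This suggests looking for better high-dimensional methods outside the class of rules, for instance by sampling with a different control, or by using local costs or derivatives of the costs. It would be useful to have a version of Theorem \ref{thm:lin} for such methods, and for state-dependent noise. Finally, our constants grow exponentially with $LT$, so we say nothing about the small-noise limit in fixed dimension.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:setting}}\label{app:local}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Here $C$ depends on $q_0,L_0,T$. For a local $a$ we have $\sum_\alpha\lambda_\alpha|y_\alpha|\le L_0|y|_1$ and, by Cauchy-Schwarz, $\sum_\alpha\lambda_\alpha|y_\alpha||y'_\alpha|\le L_0|y||y'|$. Hence
\begin{equation}\label{eq:mixed}
|\nabla a\,y|_1\le C|y|_1,\qquad|\nabla^2a[y,y']|_1\le C|y||y'|,\qquad|\nabla^3a[y,y',y'']|_1\le C|y||y'||y''|,
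\end{equation}
and $\|\nabla a\|\le C$ if $a$ is a vector field. This applies to $b,u,f,g$. Since $|u|_\infty\le L_0$, the product rule shows that $h=f+\frac12|u|^2$ also satisfies \eqref{eq:mixed}.

Differentiate the flow of \eqref{eq:sde} in its starting point. The first derivative in direction $y$ solves $\dot\xi=\nabla B\,\xi$, so $|\xi|\le C|y|$ and $|\xi|_1\le C|y|_1$. The second derivative starts from zero and solves $\dot\chi=\nabla B\,\chi+\nabla^2B[\xi,\xi']$. The third solves the same linear equation, with a source consisting of $\nabla^3B[\xi,\xi',\xi'']$ and three terms of the type $\nabla^2B[\chi,\xi]$. Apply Gr\"onwall's inequality in the norm $|\cdot|_1$, which dominates $|\cdot|$. It shows that the second and third derivatives in Euclidean unit directions have $|\cdot|_1$-norm at most $C$.

Now differentiate $V^u(x,t)=\E[\int_t^Th(X_s,s)\,\dd s+g(X_T)\,|\,X_t=x]$ under the expectation. By \eqref{eq:mixed},
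\[
|\nabla V^u|_\infty+\|\nabla^2V^u\|+\|\nabla^3V^u\|\le C .
\]
These derivatives are continuous by dominated convergence, and $V^u$ solves the backward equation classically. This gives Assumption \ref{ass:reg}. It also gives $|\zeta|_\infty\le C$, and so $\vs^2\le Cd$ by \eqref{eq:rep}.

For $\phi=\Phi z$ we have $|\phi_i|\le C|z^i|$ and $|\nabla\phi\,y|_1\le C\sum_i|z^i||y_{\alpha(i)}|\le C|z||y|$. Together with $|\zeta|_\infty\le C$, this gives Assumption \ref{ass:par}. The derivative of $\Phi$ in direction $y$ has squared Hilbert-Schmidt norm at most $C\sum_i|y_{\alpha(i)}|^2\le C|y|^2$.

Finally, regard $\theta$ as an additional state variable that does not move. All coefficients are local as functions of $(x,\theta)$, and the derivative estimates above did not use the noise. They therefore bound the Hessian of $J$ in $\theta$.
\end{proof}

\subsection{Proofs for Section \ref{sec:lin}}\label{app:lin}

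Let $D$ and $\delta$ be the Malliavin derivative and divergence for $\mathcal H=L^2([0,T];\R^d)$; see \cite{Nua}. We identify a direction $\phi$ with the adapted process $\phi(X_s,s)$, and write $\partial_\phi A=\langle DA,\phi\rangle_{\mathcal H}$. We use the duality between $D$ and $\delta$ and the product rule $\delta(A\phi)=AS_\phi-\partial_\phi A$. For an adapted Malliavin differentiable integrand $a$, we use
\begin{equation}\label{eq:comm}
\partial_\phi\int_0^Ta_s\cdot\dd W_s=\int_0^Ta_s\cdot\phi_s\,\dd s+\int_0^T(\partial_\phi a_s)\cdot\dd W_s .
\end{equation}
This follows from the usual formula for the derivative of an It\^o integral and the stochastic Fubini theorem, because $\phi$ is adapted. For $p\ge2$ we also use the Gaussian Poincar\'e inequality in $L^p$ \cite{Pis} and the martingale inequality of \cite{CK}:
\begin{equation}\label{eq:ineq}
\|A-\E A\|_p\le C\sqrt p\,\big\||DA|_{\mathcal H}\big\|_p,\qquad \Big\|\int_0^Ta_s\cdot\dd W_s\Big\|_p\le2\sqrt p\,\big\||a|_{\mathcal H}\big\|_p .
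\end{equation}
The derivative bounds on $B$, $\zeta$ and $\phi$ ensure that every variable differentiated below lies in $\mathbb D^{1,p}$ for all finite $p$.

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Put $Y=\ell-\E\ell=S_\zeta$ and $Z=|\zeta|_{\mathcal H}$, so that $\E Z^2=\vs^2$.

\emph{Step 1: moment bounds.} By Gr\"onwall's inequality, shifting $W$ by $\int_0^\cdot k_s\,\dd s$ changes $X$ by at most $C|k|_{\mathcal H}$, uniformly in time. So $Z$ is $C$-Lipschitz under such shifts. In particular $\Var Z\le C$, and $|\E Z-\vs|\le C$. Since $K_\zeta\le C(1+Z)$, the inequalities \eqref{eq:ineq} give
\begin{equation}\label{eq:Z}
\|Z-\vs\|_p\le C\sqrt p,\qquad\|K_\zeta\|_p\le C(\vs+\sqrt p),\qquad\|Y\|_p\le C\sqrt p\,(\vs+\sqrt p).
\end{equation}
We also have $\|S_\phi\|_p\le2\sqrt p\|K_\phi\|_p$ and $|\Cov(\ell,S_\phi)|\le\vs\|K_\phi\|_2$. If $p>\vs^2$, then $\sqrt p\le p/\vs$, and these bounds give \eqref{eq:lin} by the triangle inequality. From now on let $2\le p\le\vs^2$. Then $\|K_\zeta\|_{4p}\le C\vs$.

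\emph{Step 2: derivatives of the log-weight.} The process $\xi^\phi_s=\partial_\phi X_s$ starts from zero and solves $\dot\xi^\phi=\nabla B\,\xi^\phi+\phi$. Hence $\sup_s|\xi^\phi_s|\le CK_\phi$. By \eqref{eq:comm},
\[
\Gamma_\phi:=\partial_\phi Y=\int_0^T\zeta\cdot\phi\,\dd s+\int_0^T(\nabla\zeta\,\xi^\phi)\cdot\dd W_s,\qquad \E\Gamma_\phi=\Cov(\ell,S_\phi).
\]
The Malliavin derivative of the first integral has norm at most $C\int_0^T(|\nabla\zeta^\top\phi|+|\nabla\phi^\top\zeta|)\,\dd s\le CK_\phi$. The integrand of the second is bounded by $CK_\phi$. So \eqref{eq:ineq} gives
\begin{equation}\label{eq:G1}
\|\Gamma_\phi-\E\Gamma_\phi\|_q\le C\sqrt q\,\|K_\phi\|_q\qquad(q\ge2).
\end{equation}
Let $k$ be a second direction. The process $\chi=\partial_k\xi^\phi$ starts from zero and solves
\[
\dot\chi=\nabla B\,\chi+\nabla^2B[\xi^\phi,\xi^k]+\nabla\phi\,\xi^k,
\]
so $\sup_s|\chi_s|\le CK_\phi K_k$. Using \eqref{eq:comm} again,
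\[
\partial_k\Gamma_\phi=\int_0^T\big(\phi\cdot\nabla\zeta\,\xi^k+\zeta\cdot\nabla\phi\,\xi^k+k\cdot\nabla\zeta\,\xi^\phi\big)\dd s+\int_0^T\big(\nabla^2\zeta[\xi^\phi,\xi^k]+\nabla\zeta\,\chi\big)\cdot\dd W_s .
\]
The first integral and the integrand of the second are bounded by $CK_\phi K_k$. Therefore
\begin{equation}\label{eq:G2}
\|\partial_k\Gamma_\phi\|_q\le C\sqrt q\,\|K_\phi K_k\|_q\qquad(q\ge2).
\end{equation}

\emph{Step 3: a field tangent to the level sets.} Replace $\phi$ by $\phi-\vs^{-2}\Cov(\ell,S_\phi)\zeta$. This leaves the left side of \eqref{eq:lin} unchanged, and by Step 1 it increases $K:=\|K_\phi\|_{2p}$ by at most a constant factor. So we may assume $\E\Gamma_\phi=0$.

Let $\pi:\R\to[0,1]$ be a fixed smooth function with $\pi=0$ on $(-\infty,\frac14]$ and $\pi=1$ on $[\frac12,\infty)$. Let $\omega(x)=\pi(x)/x$, which is bounded and has bounded derivative. Put
\[
\tau=\Gamma_\zeta/\vs^2,\qquad A=\vs^{-2}\omega(\tau)\Gamma_\phi,\qquad \mathcal U=\pi(\tau)\phi-A\zeta .
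\]
Then $\langle DY,\mathcal U\rangle_{\mathcal H}=\pi(\tau)\Gamma_\phi-A\Gamma_\zeta=0$. By duality, $\E[h(Y)\delta(\mathcal U)]=0$ for every $h\in C_b^1(\R)$, and so $\E[\delta(\mathcal U)\,|\,\ell]=0$. It follows that $\|\E[S_\phi|\ell]\|_p\le\|S_\phi-\delta(\mathcal U)\|_p$, where
\begin{equation}\label{eq:four}
S_\phi-\delta(\mathcal U)=(1-\pi(\tau))S_\phi+\vs^{-2}\pi'(\tau)\,\partial_\phi\Gamma_\zeta+AY-\partial_\zeta A .
\end{equation}

\emph{Step 4: the four terms.} From \eqref{eq:Z}--\eqref{eq:G2} we have
\begin{gather*}
\|\tau-1\|_{2p}\le\frac{C\sqrt p}{\vs},\qquad\|S_\phi\|_{2p}+\|\Gamma_\phi\|_{2p}\le C\sqrt p\,K,\qquad\|Y\|_{2p}\le C\sqrt p\,\vs,\\
\|\partial_\phi\Gamma_\zeta\|_p+\|\partial_\zeta\Gamma_\phi\|_p\le C\sqrt p\,\vs K,\qquad\|\partial_\zeta\Gamma_\zeta\|_{2p}\le C\sqrt p\,\vs^2 .
\end{gather*}
Moreover $|1-\pi(\tau)|\le2|\tau-1|$, and
$\partial_\zeta A=\vs^{-2}\omega(\tau)\partial_\zeta\Gamma_\phi+\vs^{-4}\omega'(\tau)\Gamma_\phi\,\partial_\zeta\Gamma_\zeta$.
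By H\"older's inequality and $\vs\ge1$, each term in \eqref{eq:four} has $L^p$ norm at most $CpK/\vs$. This proves \eqref{eq:lin}.

For the last statement we may assume $\vs^2\ge2$. Duality gives $\E[Fh(F)]=\E[h'(F)\tau]$. Stein's method \cite[Chapter 3]{NP} then bounds the total variation distance by $2\E|\tau-1|\le C/\vs$.
\end{proof}

\subsection{Proofs for Section \ref{sec:mean}}\label{app:mean}

We first show that the tails of $F$ are at least Gaussian, up to the scale $\vs$.

\begin{lemma}\label{lem:tail}
Under Assumption \ref{ass:reg}, for $C\le\lambda\le c\vs$, each of the events $\{F\ge c\lambda\}$ and $\{F\le-c\lambda\}$ has probability at least $e^{-C\lambda^2}$.
\end{lemma}
\begin{proof}
The variable $F$ is the terminal value of a martingale with quadratic variation $Z^2/\vs^2$. By \eqref{eq:Z}, $Z-\vs$ is sub-Gaussian with parameter $C$. So for $0<\lambda\le c\vs$,
\[
\E e^{32\lambda^2Z^2/\vs^2}\le Ce^{64\lambda^2},\qquad \E e^{-\lambda^2Z^2/\vs^2}\le e^{-\lambda^2/4}+\Pr(Z<\vs/2)\le Ce^{-c\lambda^2}.
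\]
The first bound gives Novikov's condition for the exponential martingales of $\lambda F$ and $8\lambda F$. Applying Cauchy-Schwarz to them, we obtain
\[
1\le\E e^{2\lambda F}\;\E e^{-\lambda^2Z^2/\vs^2},\qquad \E e^{4\lambda F}\le\big(\E e^{32\lambda^2Z^2/\vs^2}\big)^{1/2}.
\]
Thus $\E e^{2\lambda F}\ge ce^{c\lambda^2}$ and $\E e^{4\lambda F}\le Ce^{C\lambda^2}$. By the Paley-Zygmund inequality, $e^{2\lambda F}\ge\frac12\E e^{2\lambda F}$ with probability at least $ce^{-C\lambda^2}$. On this event $F\ge c\lambda-C/\lambda$. This proves the claim for $F$ once $\lambda\ge C$. The same argument applies to $-F$.
\end{proof}

Using independent randomisation at atoms, we write $\ell=Q(U)$, where $Q$ is the quantile function of $\ell$ and $U$ is uniform on $(0,1)$. Then $\E[S|U]=m(\ell)$. Functions of $\ell$ become functions on $(0,1)$, and $F$ becomes a nondecreasing function. For an interval $\mathcal A\subset(0,1)$, let $h_{\mathcal A}$ be the average of $h$ over $\mathcal A$, and put
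\[
\langle\Psi,h\rangle_{\mathcal A}=\int_{\mathcal A}\Psi\,(h-h_{\mathcal A}).
\]

\begin{lemma}\label{lem:mono}
Let Assumption \ref{ass:reg} hold and let $\vs\ge1$. There is $q_*\in(0,\frac18]$, depending only on $L$ and $T$, with the following property. Let $q_*e^{-4\vs^2}\le q\le q_*$, and let $\hat h\ge0$ satisfy $\|\hat h\|_{L^p(0,1)}\le p$ for all $p\ge2$. Then there is an interval $\mathcal A$ with $[q,1-q]\subset\mathcal A\subset[\frac q2,1-\frac q2]$ such that
\[
|\langle\Psi,h\rangle_{\mathcal A}|\le C\sqrt{\log(1/q)}\;\langle\Psi,F\rangle_{\mathcal A}
\]
for every nondecreasing $\Psi:(0,1)\to\R$ and every $h$ with $|h|\le\hat h$.
\end{lemma}
\begin{proof}
For $p\ge2$, the uncentred Hardy-Littlewood maximal function of $\hat h$ has $L^p$ norm at most $Cp$. Take $p=\log(2/q)$. We can then choose $s_-\in[\frac q2,q]$ and $s_+\in[1-q,1-\frac q2]$ at which the maximal function is at most $C\log(2/q)$. Set $\mathcal A=[s_-,s_+]$. For $t\in[\frac12,s_+)$ put $l(t)=\log\frac1{1-t}$, so that $\log2\le l(t)\le\log(2/q)\le C\vs^2$.

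\emph{The average of $|h-h_{\mathcal A}|$ over $[t,s_+]$ is at most $Cl(t)$.} First, $|h_{\mathcal A}|\le C$. If $1-t\le2q$, the claim follows from the choice of $s_+$, since $\log(2/q)\le2l(t)$. Otherwise the interval has length at least $(1-t)/2$, and the claim follows from H\"older's inequality with $p=2+l(t)$.

\emph{The average of $F-F_{\mathcal A}$ over $[t,s_+]$ is at least $c\sqrt{l(t)}$.} By \eqref{eq:Z} we have $\|F\|_4\le C$. Since $F$ has mean zero and variance one,
\[
\int_{1/2}^1F=\tfrac12\,\E|F-\mathrm{med}(F)|\ge\tfrac14\E|F|\ge\tfrac14\|F\|_4^{-2}\ge c_0 .
\]
Also $|\int_{s_+}^1F|\le\sqrt q$ and $|F_{\mathcal A}|\le2\sqrt q$. If $\sqrt{q_*}\le c_0/4$, the average over $[\frac12,s_+]$ is therefore at least $c_0$. By monotonicity the same holds over $[t,s_+]$, which proves the claim when $l(t)$ is bounded by a constant. When $l(t)$ is large, apply Lemma \ref{lem:tail} with $\lambda$ a small multiple of $\sqrt{l(t)}$, so that $\lambda\le c\vs$ and $e^{-C\lambda^2}>1-t$. It gives $F(t)\ge c\sqrt{l(t)}$, and the claim follows.

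Together the two bounds yield
\[
\Big|\int_t^{s_+}(h-h_{\mathcal A})\Big|\le C\sqrt{\log(1/q)}\int_t^{s_+}(F-F_{\mathcal A}).
\]
For $t\le\frac12$, each integral equals minus the corresponding integral over $[s_-,t]$, and the symmetric argument gives the same inequality. Integrating it against the positive measure $\dd\Psi(t)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{thm:mean}]
The hypothesis implies $\vs\ge1$. The function $\Psi=\psi\circ Q$, with $\psi$ as in \eqref{eq:psi}, is nondecreasing. Fix a unit vector $z$. By \eqref{eq:m}, we may apply Lemma \ref{lem:mono} to $h=\vs\,R\cdot z/C$ with $\hat h=|h|$ and $q=q_*\rho^4$.

Let $k$ be either $h$ or $F$. It has mean zero and $\|k\|_4\le C$, so $|k_{\mathcal A}|\le C\sqrt q$. H\"older's inequality gives
\[
\Big|\int_0^1\Psi k-\langle\Psi,k\rangle_{\mathcal A}\Big|\le Cq^{1/4}\|\Psi\|_2\le C\rho\sqrt N\|w\| .
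\]
Since $\int_0^1\Psi F=\rho\sqrt N\|w\|$, the lemma yields
\[
|\E[\psi(\ell)R\cdot z]|\le C\rho\sqrt{\log(e/\rho)}\;\frac{\sqrt N\|w\|}{\vs}.
\]
Insert this in \eqref{eq:psi} and take the supremum over $z$.
\end{proof}

\subsection{Proofs for Section \ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Theorem \ref{thm:snr}]
Let $v(\ell)=\E[|S|^2\,|\,\ell]-|m(\ell)|^2\ge0$. Given the log-weights, the $S_i$ are independent. Hence
\begin{equation}\label{eq:second}
\E|G_w|^2=\sum_i\E[w_i^2v(\ell_i)]+\E\Big|\sum_iw_im(\ell_i)\Big|^2 .
\end{equation}
We first show that
\begin{equation}\label{eq:v}
\big\||m(\ell)|\big\|_{16}\le C,\qquad\|v(\ell)/I-1\|_8\le Cd^{-1/2}.
\end{equation}
Summing \eqref{eq:m} over coordinates gives $\||R|^2\|_8\le Cn/\vs^2\le C$. With \eqref{eq:grad} and \eqref{eq:Z}, this proves the first bound. For the second, let $S(t)=\int_0^t\Phi^\top\dd W_s$ and $\Xi^2=\int_0^T\|\Phi\|_{\mathrm{HS}}^2\,\dd s$. It\^o's formula gives
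\[
|S|^2=\Xi^2+2\int_0^T(\Phi S(s))\cdot\dd W_s .
\]
As for $Z$, the variable $\Xi$ is $C$-Lipschitz under shifts of $W$, and $\E\Xi^2=I\le Ld$. Hence $\|\Xi^2-I\|_8\le C\sqrt d$. The Burkholder-Davis-Gundy inequality in Hilbert space gives $\|\sup_t|S(t)|\|_8\le C\sqrt d$. Since $\|\Phi\|\le L$, the stochastic integral also has $L^8$ norm at most $C\sqrt d$. Conditioning on $\ell$ proves \eqref{eq:v}.

1.) Let $E$ be the event that $v(\ell_i)<(1-\frac12d^{-1/4})I$ for some $i$. By \eqref{eq:v} and Markov's inequality, $\Pr(E)\le CN/d^2$. Put $w'=w\mathbf 1_{E^c}$, which is centred if $w$ is. By \eqref{eq:second} and Cauchy-Schwarz,
\[
\|w'\|\le(1+d^{-1/4})\Big(\frac{\E|G_w|^2}{I}\Big)^{1/2},\qquad|\bar G_w-\bar G_{w'}|\le\frac{C\sqrt N}{d}(\E|G_w|^2)^{1/2}.
\]
For a centred rule, $\sum_iw_iF_i=\sum_iw_i(F_i-\bar F)$, and $\E\sum_i(F_i-\bar F)^2=N-1$. Therefore
\begin{equation}\label{eq:cos}
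\rho=\sqrt{1-1/N}\;\frac{\E\sum_iw_iw_i^{\LV}}{\|w\|\,\|w^{\LV}\|}\qquad\text{for centred }w .
\end{equation}
In all cases the correlation $\rho'$ of $w'$ thus satisfies $\sqrt N|\rho'|\le\sqrt{N'}$. Apply Theorem \ref{thm:mean} to $w'$ (if $\|w'\|=0$, its mean update vanishes), and use $\vs\sqrt I\le Ld$. This gives the stated inequality. The bound involving $\vartheta$ follows by taking $z$ along the component of $\bar G_w$ orthogonal to $\nabla J$.

2.) and 3.) By \eqref{eq:second}, \eqref{eq:v} and Cauchy-Schwarz,
\[
\big|\E|G_w|^2-I\|w\|^2\big|\le C\kappa\|w\|^2(\sqrt d+N).
\]
Suppose that $\kappa$ is bounded, $N=o(d)$ and $|\nabla J|\to\infty$. Combining this estimate with \eqref{eq:mean} gives
\[
\SNR(w)=(\rho^2+o(1))\,\frac{N|\nabla J|^2}{\vs^2I}.
\]
For $w^{\LV}$ we have $\rho^2=1-1/N\ge\frac12$, and $\kappa\le C$ because $\|F\|_4\le C$. This gives the asymptotics of $\SNR(w^{\LV})$ and the ratio in the third statement. The first statement, with $z$ along $\bar G_w$, gives the matching upper bound uniformly over centred rules. The case of equality follows from \eqref{eq:cos}.
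\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Put $\mu=|\nabla J|\sin\vartheta$, so that $\mu\le C\vs$ by \eqref{eq:grad}. Since $\SNR(w)\le1$, we may assume that $\mu$ exceeds a large constant. Then $\vs\ge1$. Choose unit vectors $z_1\perp\bar G_w$ with $\nabla J\cdot z_1=\mu$, and $z_2=\bar G_w/|\bar G_w|$. Let $q=q_*e^{-c\mu^2}$, with $c$ small. Apply Lemma \ref{lem:mono} with $\hat h=\vs(|R\cdot z_1|+|R\cdot z_2|)/C$, and let $\mathcal A$ be the resulting interval.

Write $\ell_i=Q(U_i)$ as above, and let $E$ be the event that all $U_i$ lie in $\mathcal A$. Since $\Pr(E^c)\le2Nq$,
\[
\big|\bar G_w-\E[G_w\mathbf 1_E]\big|\le\varepsilon:=\big(2Nq\,\E|G_w|^2\big)^{1/2}.
\]
Define
\[
\Psi(s)=\sum_i\E\big[w_i\,\mathbf 1\{U_j\in\mathcal A\text{ for all }j\ne i\}\,\big|\,U_i=s\big].
\]
This function is nondecreasing because $w$ is monotone. It satisfies $\int_{\mathcal A}\Psi=\E[\mathbf 1_E\sum_iw_i]=0$ because $w$ is centred. Therefore
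\[
\E[G_w\mathbf 1_E]\cdot z=\int_{\mathcal A}\Psi\,m\cdot z=\langle\Psi,m\cdot z\rangle_{\mathcal A}\qquad(z\in\R^n).
\]
Put $a=\langle\Psi,F\rangle_{\mathcal A}/\vs\ge0$. By \eqref{eq:m} and Lemma \ref{lem:mono}, for $k=1,2$,
\[
\big|\bar G_w\cdot z_k+a\,\nabla J\cdot z_k\big|\le Ca\sqrt{\log(1/q)}+\varepsilon\le\frac{a\mu}2+\varepsilon,
\]
where the last step uses that $c$ is small and $\mu$ is large. The case $k=1$ gives $a\mu\le2\varepsilon$. The case $k=2$ then gives
\[
|\bar G_w|\le\tfrac32a|\nabla J|+\varepsilon\le\frac{4\varepsilon}{\sin\vartheta}.
\]
Hence $\SNR(w)\le32Nq/\sin^2\vartheta$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AAH} Y. Akimoto, A. Auger and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. \emph{Theoret. Comput. Sci.}, 2020.
\bibitem{Arn} D. V. Arnold. Weighted multirecombination evolution strategies. \emph{Theoret. Comput. Sci.}, 2006.
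\bibitem{BBL} T. Bengtsson, P. Bickel and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. \emph{IMS Collections} 2, 2008.
\bibitem{Bri} D. R. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1983.
\bibitem{CK} E. Carlen and P. Kr\'ee. $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.}, 1991.
\bibitem{Cha} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 2009.
\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 2018.
\bibitem{Cru} F. R. Crucinio. A note on the unique properties of the Kullback--Leibler divergence for sampling via gradient flows. arXiv:2507.04330, 2025.
\bibitem{CCY} R. Cruz, F. P. Calmon and Q. Yu. A complete characterization of tensorizable $f$-divergences. arXiv:2608.28556, 2026.
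\bibitem{DBSD} K. Daudel, J. Benton, Y. Shi and A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. \emph{J. Mach. Learn. Res.}, 2023.
\bibitem{DR} K. Daudel and F. Roueff. Learning with importance weighted variational inference. Preprint, 2024.
\bibitem{DE} C. Domingo-Enrich. A taxonomy of loss functions for stochastic optimal control. arXiv:2410.00345, 2024.
\bibitem{Duv} C. Duval. When is it no longer possible to estimate a compound Poisson process? \emph{Electron. J. Stat.}, 2014.
\bibitem{GD1} T. Geffner and J. Domke. On the difficulty of unbiased alpha divergence minimization. \emph{ICML}, 2021. arXiv:2010.09541.
\bibitem{GD2} T. Geffner and J. Domke. Empirical evaluation of biased methods for alpha divergence minimization. Preprint, 2021.
\bibitem{HL} P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.}, 1993.
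\bibitem{Hu} R. Hu, Y. Zhang, Z. Li and L. Huang. Beyond squared error: exploring loss design for enhanced training of generative flow networks. \emph{ICLR}, 2025.
\bibitem{KR} H. J. Kappen and H. C. Ruiz. Adaptive importance sampling for control and inference. \emph{J. Stat. Phys.}, 2016.
\bibitem{LD} K.-C. Li and N. Duan. Regression analysis under link violation. \emph{Ann. Statist.}, 1989.
\bibitem{Mat} L. Mattner. What are cumulants? \emph{Doc. Math.}, 1999.
\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 2021.
\bibitem{NN} I. Nourdin and D. Nualart. Fisher information and the fourth moment theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 2016.
\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
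\bibitem{Nua} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\bibitem{NR} N. N\"usken and L. Richter. Solving high-dimensional Hamilton-Jacobi-Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. \emph{Partial Differ. Equ. Appl.}, 2021. arXiv:2005.05409.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, Springer, 1986.
\bibitem{RB} L. Richter and J. Berner. Improved sampling via learned diffusions. \emph{ICLR}, 2024. arXiv:2307.01198.
\bibitem{VarGrad} L. Richter, A. Boustati, N. N\"usken, F. J. R. Ruiz and \"O. D. Akyildiz. VarGrad: a low-variance gradient estimator for variational inference. \emph{NeurIPS}, 2020.
\bibitem{San} S. Sanokowski, L. Gruber, C. Bartmann, S. Hochreiter and S. Lehner. Rethinking losses for diffusion bridge samplers. arXiv:2506.10982, 2025.
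\end{thebibliography}

\end{document}
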